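# How Much Independence Does a Tree Need? Topology Inference from $k$-wise Independent Link Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss-based inference of multicast trees usually assumes that all links are mutually independent. We ask what happens when only every $k$ links are. The answer is governed by $\lambda$, the largest sum of link loss rates along a path. For small loss rates of comparable size we find the critical value of $\lambda$ for every $k\ge2$, with no other restriction on the tree. It is $1$ for $k=2,3$, it is $2$ for $k=4,5$, and it is $k/2+O(\sqrt k)$ in general. Below it, an algorithm that is given the parameters of the class recovers the tree. Above it, different trees can produce identical receiver distributions. For a fixed common loss rate $\epsilon\le1/2$, the order of independence needed is $(2+o(1))\lambda$, provided that the number of receivers allowed is at least $\lambda/\epsilon$ and subexponential in $\lambda$.

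## Index Terms

Network tomography, topology inference, identifiability, limited independence, multicast trees, moment problems.

## I. INTRODUCTION

Multicast tomography studies a network from its edge. A source sends probes that are copied at each branch point of a routing tree. The $m$ receivers at the leaves note which probes arrive, and one tries to recover the tree from the joint distribution of these records. This is possible for *classical* models, in which links drop probes mutually independently [2]–[4].

Bowden and Veitch [1] asked which other classes of models are *topologically determinate*, meaning that within the class the receiver distribution fixes the tree. They found large examples among the Jump Independent (JI) models, where the links leaving one router may depend on each other. This limits the *range* of dependence, and passage probabilities still factorize exactly over any number of routers. We ask instead about its *order*. Is the tree determined if only every $k$ links are independent? Would pairwise independence do?

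One would expect not. Each receiver observes a product over a whole path, and pairwise independence does not fix the probability of crossing even three links. We show that the relevant quantity is a path's *load*, the sum of its link loss rates, rather than its length.

Our first contribution is a sharp threshold for lightly lossy links. Let the loss rates lie in $[a,b]$ and let every path have load at most $\lambda$. We define a critical load $\Lambda_{k-1}$ through a Poisson moment problem. If $\lambda<\Lambda_{k-1}$, $b$ is small, and $a\ge Cb^2\ln^2(1/b)$ for a constant $C=C(k,\lambda)$, then an algorithm, JLTD, recovers the topology of every $k$-wise independent model. If $\lambda>\Lambda_{k-1}$, identifiability fails even when all links have the same small, known rate.

| Order $k$ | $2,\ 3$ | $4,\ 5$ | $2j,\ 2j+1$ |
|---|---|---|---|
| Critical load $\Lambda_{k-1}$ | $1$ | $2$ | between $j$ and $j+2\sqrt{j-1}$ |

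The lower bound on $a$ is necessary apart from its logarithmic factor. JLTD also tolerates sibling dependence of the kind introduced in [1] at binary routers, and non-positive sibling correlation at the others, provided that each link sometimes fails without its sibling.

Our second contribution concerns loss rates in a fixed interval $[a,1/2]$. There, $k\ge2\lambda+O_a(\sqrt\lambda+\ln m)$ suffices, while $k\le2\lambda-16\sqrt\lambda$ already fails with at most $\lambda/a$ receivers. In both regimes, each unit of load asymptotically costs two orders of independence.

Section II gives motivation and related work, and Section III defines the model classes. Sections IV and V study passage along a path and through a subtree. Section VI presents the recovery algorithms and Section VII the counterexamples. Section VIII compares class sizes, and Section IX concludes.

## II. MOTIVATION AND RELATIONSHIP TO PREVIOUS WORK

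### A. The Order of Dependence

Mutual independence of $n$ links amounts to $2^n-n-1$ equations, of which a study of link correlations checks only $\binom n2$. It is natural to ask whether topology inference needs the rest. Limited independence also behaves well under averaging. If a network alternates between regimes that are $k$-wise independent with the same tree and rates, the average is again $k$-wise independent.

The price is that the exact identities between shared loss values, on which the algorithms of [1] and [3] rest, no longer hold. Our arguments use inequalities instead.

### B. Related Work

Topology recovery for classical models goes back to Ratnasamy and McCanne [2] and Duffield et al. [3], and was cast in terms of additive metrics by Ni and Tatikonda [4]. Cáceres et al. [5] and Ghita et al. [6] consider dependent links when the topology is known. The closest work is [1], whose notion of topological determinism we adopt. From [3], [5] we take the device of summarizing a subtree by whether any of its receivers got the probe. We know of no earlier study of topology identifiability under $k$-wise independence.

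For a single path our problem is a discrete moment problem [7], [8], and we use the polynomial duality standard in that subject. For equal rates $\epsilon$, Benjamini, Gurel-Gurevich and Peled [9, Theorem 23] proved the upper bound in our Lemma 1. They also showed [9, Theorem 27] that, for $\epsilon\le1/2$, a $(2j-1)$-wise independent path can be blocked with certainty only if its load is at least $j$. They showed that load $O(j\log(1/\epsilon))$ is enough when $1/\epsilon$ is a prime power. We need a quantitative version of the first fact for unequal rates, and a version of the second with the right leading constant. These are Lemmas 1 and 2.

Section V averages along a flow, as is usual for percolation on trees [10]. Some depth restriction is unavoidable there, since $k$-wise independent percolation on an infinite regular tree can die out at any loss rate [9, Theorem 19]. The "$k$-independent" percolation of [11] limits range and is a different notion. Section VI-B borrows from phylogenetics the idea of trusting only short distances [12].

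## III. NOTATION: TREES, LOADS AND MODEL CLASSES

A tree has a root $0$ with one child. Every other node is either a receiver or has at least two children. There are $n$ links, and the set $R$ of receivers has size $m\ge2$. Link $v$ is the link entering node $v$, and $w\to v$ is the set of links leading from node $w$ down to node $v$. The *branch node* of two nodes is their lowest common ancestor. The *clade* $R(v)$ is the set of receivers at or below $v$. The clades determine the tree.

Put $Y_e=1$ if link $e$ would drop the probe, whether or not the probe gets that far. We then say that $e$ *fails*, and otherwise that it *passes*. Its *rate* is $\epsilon_e=\Pr(Y_e=1)$, and the *load* of a set of links is the sum of their rates. Write

$$X_v=\prod_{e\in 0\to v}(1-Y_e),\qquad \tilde X_A=\max_{x\in A}X_x\quad(A\subseteq R).$$

A *model* is a tree together with a law for $(Y_e)$. By inclusion–exclusion, its receiver distribution is determined by the passage probabilities $p(U)=\Pr(X_x=1\text{ for all }x\in U)$. Two models are *measurement equivalent* if their receiver distributions agree. A class is *topologically determinate* if measurement equivalent members always have the same tree.

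A model is *positive* if every link pattern has positive probability, a standing assumption in [1]. Our recovery results do not need this, and all our counterexamples satisfy it. Throughout, $k\ge2$, $0<a\le b<1$ and $\lambda>0$.

**Definition 1** ($k$-wise independent models). The class $\mathcal M_k(a,b,\lambda)$ consists of all models, on all trees, in which

1. any $k$ or fewer links are mutually independent;
2. every rate lies in $[a,b]$;
3. every path $0\to x$ has load at most $\lambda$.

**Definition 2** (Dependent siblings). The class $\mathcal M_k^+(a,b,\lambda)$ is obtained by weakening condition 1 as follows. The links are partitioned into *bundles* of siblings, and any $k$ or fewer bundles are mutually independent. Distinct links $e,e'$ in one bundle satisfy $\Pr(Y_e=1,Y_{e'}=0)\ge a/2$. If their parent has three or more children, they also satisfy $\operatorname{Cov}(Y_e,Y_{e'})\le0$.

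Singleton bundles give $\mathcal M_k\subseteq\mathcal M_k^+$. By [1, Proposition 4], a JI model is measurement equivalent to one with mutually independent sibling sets, each following its conditional law given arrival at the parent. So $\mathcal M_k^+$ covers the binary JI models whose conditional laws meet the stated bounds. Some restriction is needed at larger routers, since a loss source shared by two of three siblings looks exactly like an extra node.

## IV. PASSAGE ALONG A PATH

In this section $N$ counts the failures in a finite set of links, and $N^*$ is the same count when those links are made mutually independent.

### A. Passage Bounds and Blocking Laws

The next two lemmas are proved in the Appendix.

**Lemma 1** (Passage bounds). *Suppose the links are $(2j-1)$-wise independent with load $\mu<j$, and let $\pi_0=\prod_e(1-\epsilon_e)$. Then*

$$\frac{j-\mu}{E(j-N^*)_+}\le\frac{\Pr(N=0)}{\pi_0}\le\frac1{\Pr(N^*<j)}.$$

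*In particular $\Pr(N=0)>0$. If $j-\mu\ge t\sqrt\mu$ with $t\ge2$, then $|\ln(\Pr(N=0)/\pi_0)|\le1/t$.*

A *blocking law of order $d$* is a $d$-wise independent law on $D$ links of common rate $\epsilon$ under which $N\ge1$ always. To construct one, it is enough to find a distribution for $N$ on $\{1,\dots,D\}$ with the first $d$ moments of $\mathrm{Bin}(D,\epsilon)$, and to place the $N$ failures uniformly. Any $s\le d$ given links then all fail with probability $E\binom Ns/\binom Ds=\epsilon^s$.

**Lemma 2** (Existence of blocking laws). *If $0<\epsilon\le1/2$ and $\sqrt{D\epsilon}\ge\sqrt{j-1}+(1-\epsilon)^{-3/2}$, then a blocking law of order $2j-1$ exists.*

### B. The Critical Loads

**Definition 3** (Critical load). For $d\ge1$, call $\lambda$ *matched* if some random variable with values in $\{1,2,\dots\}$ has the same first $d$ moments as $\mathrm{Poisson}(\lambda)$. Let $\Lambda_d$ be the infimum of the matched values.

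**Proposition 1** (Dichotomy for a path).

*(a) If $\lambda<\Lambda_d$, there are $\theta,b_0>0$ such that $\Pr(N=0)\ge\theta$ for all $d$-wise independent links with rates at most $b_0$ and load at most $\lambda$.*

*(b) If $\lambda>\Lambda_d$, there is a constant $K$ with the following property. For all small $\epsilon$, there is a blocking law $\nu$ of order $d$ on $\lfloor\lambda/\epsilon\rfloor$ links with $\nu\le K\pi$, where $\pi$ is the independent law.*

*Proof.* Let $\mathcal Q_d$ be the cone of polynomials of degree at most $d$ that are nonnegative on $\{1,2,\dots\}$. Write $E_\lambda q$ for the mean of $q$ under $\mathrm{Poisson}(\lambda)$. Call $\lambda$ *safe* if $E_\lambda q<0$ for some $q\in\mathcal Q_d$. A matched value is not safe.

Suppose that $\lambda'$ is not safe and $\lambda>\lambda'$. For nonzero $q\in\mathcal Q_d$, the mean $E_\lambda q$ is an average, with positive weights, of $E_{\lambda'}q(\cdot+i)$ over $i\ge0$. These terms are nonnegative, and are positive for $i\ge1$. Hence $E_\lambda q>0$. By separation, the Poisson moment vector of orders $0,\dots,d$ is interior to the cone generated by the vectors $(1,i,\dots,i^d)$, $i\ge1$. Enclosing it in a small simplex within that cone gives:

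$(\ast)$ For some finite $I$, this moment vector is interior to the cone generated by $i=1,\dots,I$. In particular, $\lambda$ is matched.

Thus every $\lambda<\Lambda_d$ is safe, and $(\ast)$ holds for every $\lambda>\Lambda_d$.

For (a), take $q\in\mathcal Q_d$ with $E_\lambda q<0$, so that $q(0)<0$. Let $\mu$ be the load, and let $N'$ be an independent $\mathrm{Poisson}(\lambda-\mu)$ variable. For $1\le s\le d$, the $s$th factorial moment of $N$ is within $\binom s2b_0\lambda^{s-1}$ of $\mu^s$. Therefore

$$q(0)\Pr(N=0)\le Eq(N+N')=E_\lambda q+O(b_0),$$

uniformly over the families considered. For small $b_0$ we may take $\theta=E_\lambda q/(2q(0))$.

For (b), the binomial moments converge to the Poisson moments as $\epsilon\to0$. By $(\ast)$ they are eventually the moments of a law on $\{1,\dots,I\}$. The resulting blocking law has density at most $1/\min_{i\le I}\Pr(N^*=i)$ with respect to $\pi$, and this stays bounded. $\square$

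**Proposition 2** (Values). *We have $j\le\Lambda_{2j-1}=\Lambda_{2j}\le j+2\sqrt{j-1}$. Moreover $\Lambda_1=\Lambda_2=1$ and $\Lambda_3=\Lambda_4=2$.*

*Proof.* If $\Lambda_{2j-1}<\lambda<j$, Proposition 1(b) contradicts Lemma 1. If $(\sqrt{j-1}+1)^2<\lambda<\Lambda_{2j-1}$, Lemma 2 with small $\epsilon$ contradicts Proposition 1(a). This gives both bounds on $\Lambda_{2j-1}$. The variable equal to $1$ with probability $2/3$ and to $4$ otherwise has factorial moments $2,4,8$, so $\Lambda_3=2$.

Clearly $\Lambda_{2j}\ge\Lambda_{2j-1}$. Conversely, let $\lambda<\Lambda_{2j}$. The cone $\mathcal Q_{2j}$ is closed and pointed, so $E_\lambda q<0$ for some $q$ on an extreme ray. Write $q=q_0g$, where $q_0$ is the product of $x-i$ over the distinct positive integer roots $i$ of $q$. If $g$ were nonconstant, then $q_0(g\pm\eta)$ would lie in the cone for small $\eta$, contradicting extremality. So all roots of $q$ are positive. Its leading coefficient is positive and $q(0)<0$, so its degree is odd. Hence $\lambda$ is safe for degree $2j-1$, and $\lambda\le\Lambda_{2j-1}$. $\square$

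The pattern $1,2$ does not continue exactly. The polynomial $(x-1)(x-3)(x-4)(x-7)(x-8)$ has mean $-6$ under $\mathrm{Poisson}(3)$, so $\Lambda_5>3$.

## V. PASSAGE THROUGH A SUBTREE

Pairwise independent links of small rate can block a path once its load exceeds $1$. We now show that they can rarely block a subtree, at any fixed load. The reason is that every node has many descendants a few levels down, unless its paths have already ended, and their average loss is concentrated.

Call a node $u\ne0$ *blocked* if every path that begins with link $u$ and ends at a receiver contains a failed link.

**Lemma 3** (Subtrees are rarely blocked). *Fix $\lambda$. Let $b$ be sufficiently small, $a\ge b^2$ and $h=\lceil10\log_2(1/b)\rceil$, and take a model in $\mathcal M_2^+(a,b,\lambda)$. For each $u\neq0$ there are an event $G_u$ and a nonnegative linear combination $W_u$ of the $Y_e$, with $e$ ranging over $u$ and its descendants, such that*

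$$\Pr(G_u)\le b^2,\qquad EW_u\le12bh,$$

*and $W_u\ge1$ whenever $u$ is blocked and $G_u$ does not occur.*

*Proof.* Follow a random path $e_0=u,e_1,\dots$ to a receiver, choosing a uniform child at each step. Let $\omega_e$ be the probability that it uses $e$, and say that $e_t$ has *level* $t$. Give the links the weights

$$\gamma_{e_t}=\exp\big(2(\epsilon_{e_0}+\dots+\epsilon_{e_t})\big).$$

For a link $g$ of the subtree, let $S(g)$ be the set of links exactly $h$ levels below it. Define

$$\xi_g=\sum_{e\in S(g)}\omega_e\gamma_e(Y_e-\epsilon_e),\qquad \Xi=\sum_g|\xi_g|,$$

$$G_u=\{\Xi\ge1/8\},\qquad W_u=12\sum_{\text{level}(e)<h}\omega_eY_e.$$

The $\omega_e$ sum to at most $1$ on each level, so $EW_u\le12bh$.

Only the two children of a binary node can be positively correlated. Hence $\operatorname{Var}(\sum c_eY_e)\le2b\sum c_e^2$ for $c_e\ge0$. On $S(g)$ we have $\omega_e\le2^{-h}\omega_g$ and $\sum\omega_e\le\omega_g$, so

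$$E|\xi_g|\le\exp(2\lambda)\sqrt{2b}\;2^{-h/2}\omega_g.$$

The sum $\sum_g\omega_g$ is the mean length of the random path, which is at most $\lambda/a\le\lambda/b^2$. Since $2^{-h/2}\le b^5$, we get $E\Xi\le b^2/8$ for small $b$. Thus $\Pr(G_u)\le b^2$.

Now fix a link pattern in which $u$ is blocked. Let $\tau$ be the level of the first failure on the random path, and let $\langle\cdot\rangle$ denote the average over that path. Call $g$ *reached* if all links above it in the subtree pass. On the random path, $e_{t-h}$ is reached exactly when $t\le\tau+h$. Consequently

$$\big\langle\gamma_{e_\tau}\mathbf 1_{\tau\ge h}\big\rangle\le\sum_{g\text{ reached}}\ \sum_{e\in S(g)}\omega_e\gamma_eY_e\le\Xi+\Big\langle\sum_{t\le\tau+h}\gamma_{e_t}\epsilon_{e_t}\Big\rangle,\tag{1}$$

where the last sum stops if the path ends.

Take $b$ so small that $\exp(2b(h+1))\le3/2$. With $\gamma_{e_{-1}}=1$ we have

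$$\gamma_{e_t}\epsilon_{e_t}\le\tfrac12\exp(2b)(\gamma_{e_t}-\gamma_{e_{t-1}}).$$

By telescoping, the last sum in (1) is at most $\frac34\gamma_{e_\tau}$. Also $\langle\gamma_{e_\tau}\mathbf 1_{\tau<h}\rangle\le W_u/8$, because the weights on levels less than $h$ are at most $3/2$. Adding this to (1) gives

$$\tfrac14\le\tfrac14\langle\gamma_{e_\tau}\rangle\le\tfrac18W_u+\Xi.$$

Outside $G_u$ it follows that $W_u\ge1$. $\square$

## VI. TOPOLOGY DISCOVERY

### A. Light Links: Joint Loss Topology Discovery

Fix $k$ and $\lambda<\Lambda_{k-1}$, and take $\theta,b_0$ from Proposition 1(a) with $d=k-1$. Implied constants in this subsection depend only on $k$ and $\lambda$. Consider a model in $\mathcal M_k^+(a,b,\lambda)$ with $b\le b_0$ to which Lemma 3 applies, and put $\beta=13bh$.

For disjoint $A,B\subset R$ and $x\in R$, define the observable *discrepancy* and *joint loss*

$$\sigma(A,B)=\Pr(\tilde X_A\ne\tilde X_B),\qquad J(A,B;x)=\Pr(\tilde X_A=\tilde X_B=0,\ X_x=1).$$

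The following property plays the role that certain paternity plays in [1].

**Lemma 4** (Certain ancestry). *Let $A=R(u)$ and $B=R(v)$ be disjoint clades, and let $w$ be the branch node of $u$ and $v$.*

*(a) If $u$ and $v$ are siblings, then $\sigma(A,B)\le2\beta$.*

*(b) If $x\notin R(w)$, then $J(A,B;x)\ge\theta a/2$.*

*(c) If $x\in R(w)$ and $\sigma(A,B)\le8\beta$, then $J(A,B;x)=O(\beta^2)$.*

*Proof.* For siblings, $\tilde X_A\ne\tilde X_B$ requires that $u$ or $v$ be blocked. Each has probability at most $12bh+b^2\le\beta$, which proves (a).

Next let $e$ be a link not on $0\to x$. The links of that path lie in distinct bundles. Condition on the event that $e$ fails and that the path's link in the bundle of $e$, if there is one, passes. The other links of the path remain $(k-1)$-wise independent with unchanged rates. Proposition 1(a) gives

$$\Pr(Y_e=1,X_x=1)\ge\begin{cases}\theta\epsilon_e&\text{if the bundle of }e\text{ misses }0\to x,\\ \theta a/2&\text{in all cases.}\end{cases}\tag{2}$$

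Taking $e=w$ proves (b).

For (c), we first show that the path $w\to u$ is light. Remove its first link, and let $N$ count the failures on the remainder, which has load $\ell$. Choose $y\in B$. The first case of (2) and the Cauchy–Schwarz inequality give

$$(\theta\ell)^2\le(E[NX_y])^2\le E[N^2]\Pr(N\ge1,X_y=1)\le\ell(1+\lambda)\,\sigma(A,B).$$

Thus $w\to u$ has load $O(\beta)$. The same holds for $w\to v$.

If $x\in A\cup B$, the joint loss is zero. Otherwise let $F_u$ be $W_u$ plus the number of failures on $(w\to u)\setminus(0\to x)$, and define $F_v$ likewise. Both have mean $O(\beta)$. If $X_x=1$, the probe reaches $w$, and then $\tilde X_A=0$ forces $F_u\ge1$ or $G_u$. Arguing in the same way for $B$,

$$J(A,B;x)\le E[F_uF_v]+2b^2.$$

The forms $F_u$ and $F_v$ use disjoint sets of links, none of them on $0\to x$. A link from each can be siblings only if both are children of $w$. This cannot happen when $w$ is binary, since one of its children lies on $0\to x$. All cross covariances are therefore nonpositive, and $E[F_uF_v]\le EF_u\,EF_v=O(\beta^2)$. $\square$

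---

**ALGORITHM 1: Joint Loss Topology Discovery (JLTD)**

**Input:** The receiver distribution; thresholds $\sigma_0=4\beta$ and $J_0=\theta a/4$.

1. Set $\mathcal C\leftarrow\{\{x\}:x\in R\}$.
2. While $\mathcal C$ contains a disjoint pair $A,B$ that has not been examined, examine it. If $\sigma(A,B)\le\sigma_0$, add the set $\{x\in R:J(A,B;x)<J_0\}$ to $\mathcal C$.

**Output:** The tree whose clades are the members of $\mathcal C$.

---

**Theorem 1** (Correctness of JLTD). *Let $k\ge2$ and $\lambda<\Lambda_{k-1}$. There is a constant $C=C(k,\lambda)$ such that, if $b\le1/C$ and $Cb^2\ln^2(1/b)\le a\le b$, then JLTD returns the topology of every model in $\mathcal M_k^+(a,b,\lambda)$. It evaluates $O(m^3)$ probabilities. In particular, this class and its subclass $\mathcal M_k(a,b,\lambda)$ are topologically determinate.*

*Proof.* Choose $C$ so that the standing assumptions of this subsection hold and the bound in Lemma 4(c) is at most $J_0/2$. Parts (b) and (c) show that an accepted pair of clades produces exactly $R(w)$. By induction, $\mathcal C$ contains only clades. By part (a), any two children of a node form an accepted pair, so induction from the leaves shows that every clade is added. There are fewer than $2m$ clades. $\square$

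**Corollary 1** (Finite data). *Under the hypotheses of Theorem 1, suppose successive probes are independent and identically distributed. Then JLTD, run on the empirical frequencies of $O(a^{-1}\ln(m/\delta))$ probes, returns the topology with probability at least $1-\delta$.*

*Proof.* Consider the $O(m^3)$ probabilities attached to pairs of true clades. The preceding proof needs a correct comparison only for those that are at most half their threshold or at least twice it. Both thresholds are at least a constant multiple of $a$. The multiplicative Chernoff bound and a union bound finish the proof. $\square$

### B. Fixed Loss Rates

When the rates are not small, two coincident failures are no longer negligible. We use the accuracy in Lemma 1 instead.

**Theorem 2** (Recovery at fixed rates). *Let $0<a\le1/2$ and*

$$k\ge2\lambda+\frac{32}a\big(\sqrt\lambda+\ln m\big).$$

*Then the models in $\mathcal M_k(a,1/2,\lambda)$ with at most $m$ receivers form a topologically determinate class. The tree can be computed from the distributions of pairs of receivers.*

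*Proof.* For receivers $x,y$ with branch node $w$, put

$$\Delta(y|x)=-\sum_{e\in w\to y}\ln(1-\epsilon_e),\qquad\hat\Delta(y|x)=-\ln\Pr(X_y=1\mid X_x=1).$$

Each link contributes between $a$ and $\ln2$ to $\Delta$. Set $\eta=a/8$, $s=\lceil(\ln m+2)/a\rceil$ and $j=\lceil\lambda+16\sqrt\lambda/a\rceil$. The hypothesis implies $k\ge2j-1+s$.

Let $S$ be a set of at most $s$ links off $0\to x$. Given that $S$ passes, that path is $(2j-1)$-wise independent with unchanged rates. Apply Lemma 1 with $t=16/a$, both with and without this conditioning. By Bayes' rule, $\Pr(S\text{ passes}\mid X_x=1)$ is within a factor $\exp(\pm\eta)$ of $\prod_{e\in S}(1-\epsilon_e)$.

Take $S=w\to y$, or $s$ of its links if it is longer. This shows that, for every pair,

$$|\hat\Delta-\Delta|\le\eta\quad\text{or}\quad\min(\hat\Delta,\Delta)\ge\ln m+1.\tag{3}$$

For each pair $x\ne y$ with $\hat\Delta(y|x)\le\ln m+\eta$, form the set

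$$\{z\in R:\hat\Delta(y|z)\le\hat\Delta(y|x)+a/2\}.$$

We have $\Delta(y|z)\le\Delta(y|x)$ for $z\in R(w)$, and $\Delta(y|z)\ge\Delta(y|x)+a$ otherwise. By (3), the set is exactly $R(w)$.

Finally, every branching node $w$ has a receiver $y$ at most $\log_2m$ links below it. Choose $x$ under a different child of $w$. Then $\Delta(y|x)\le\ln m$, so by (3) this pair produces $R(w)$. $\square$

## VII. NON-IDENTIFIABILITY

A link is invisible if it fails only when the probe has already been lost upstream. We show that a blocking law makes this compatible with limited independence.

Let $T_H$ consist of a *trunk* of $D$ consecutive links starting at the root, with a tree $H$ on $s\ge3$ receivers whose top node is the end of the trunk. Each of the $D-1$ intermediate trunk nodes has one receiver as a second child. The links of $H$ that do not end at receivers are called *inner*. A binary $H$ has $s-2$ of them. Write $T_\star$ for the tree with no inner links, in which all $s$ receivers are children of the last trunk node.

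**Lemma 5** (Hiding a subtree). *Let $D\ge k$ and $\eta=1-(1-\epsilon)^{s-2}$. Let $\nu$ and $\nu'$ be $(k-1)$-wise independent trunk laws of rate $\epsilon$. Suppose that $\nu$ is blocking, $\nu'$ is positive, and $\bar\nu=\eta\nu+(1-\eta)\nu'$ is $k$-wise independent.*

*Then for every binary $H$ there is a positive, $k$-wise independent model on $T_H$ with all rates $\epsilon$. It can be chosen measurement equivalent to the model on $T_\star$ with trunk law $\bar\nu$ and independent receiver links of rate $\epsilon$.*

*Proof.* Make all links outside the trunk independent with rate $\epsilon$. Given these, draw the trunk from $\nu$ if some inner link has failed, and from $\nu'$ otherwise. Call the resulting law $P$.

The receiver links are independent of everything else, and the trunk has law $\bar\nu$. A set of $k$ links that includes an inner link has at most $k-1$ trunk links, and their conditional law is always the product law. So $P$ is $k$-wise independent. An inner link fails only when the probe does not cross the trunk, so the receiver distribution is the one claimed.

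It remains to make the model positive. Let $\Pi$ be the independent law on $T_H$. We define a signed measure $\kappa$ on the patterns in which all inner links pass. By Möbius inversion, we may freely prescribe the mass $\kappa[S]$ of the event that $S$ passes, for every set $S$ of non-inner links.

For $U\subseteq R$, let $S(U)$ consist of the non-inner links on the paths to $U$. These sets are distinct. Put $\kappa[S(U)]=p_P(U)-p_\Pi(U)$, and $\kappa[S]=0$ for all other $S$. If $|S(U)|\le k$, then $U$ contains no receiver of $H$, so this difference vanishes by $k$-wise independence. Thus $\kappa[S]=0$ whenever $|S|\le k$.

It follows that $(1-\zeta)P+\zeta(\Pi+\kappa)$ has total mass one, and has the same $k$-link marginals and receiver distribution as $P$. It is positive for small $\zeta>0$, because $\Pi$ is positive everywhere and $P$ is positive on the support of $\kappa$. $\square$

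**Theorem 3** (Failure above the threshold).

*(a) Let $\lambda>\Lambda_{k-1}$ and $s\ge3$. For all sufficiently small $\epsilon$, there is a trunk length for which every $T_H$, with $H$ binary on $s$ receivers, carries a positive model in $\mathcal M_k(\epsilon,\epsilon,\lambda)$ that is measurement equivalent to the classical model of rate $\epsilon$ on $T_\star$.*

*(b) Let $0<\epsilon\le1/2$ and $2\le k\le2\lambda-16\sqrt\lambda$. Then $\mathcal M_k(\epsilon,\epsilon,\lambda)$ contains positive, measurement equivalent models on different binary trees with $\lfloor\lambda/\epsilon\rfloor$ receivers.*

*In neither case is the class topologically determinate.*

*Proof.* For (a), choose $\lambda'\in(\Lambda_{k-1},\lambda)$ and $D=\lfloor\lambda'/\epsilon\rfloor$. Take $\nu\le K\pi$ from Proposition 1(b), and put $\nu'=(\pi-\eta\nu)/(1-\eta)$. For small $\epsilon$ we have $\eta K<1$, $D\ge k$ and $(D+s)\epsilon\le\lambda$. Then $\nu'$ is a positive, $(k-1)$-wise independent law, and $\bar\nu=\pi$. Apply Lemma 5.

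For (b), take $s=3$, $D=\lfloor\lambda/\epsilon\rfloor-2$ and $j=\lfloor k/2\rfloor+1$. The hypothesis forces $\sqrt\lambda>8$, so

$$(\sqrt{j-1}+3)^2\le\lambda-2\sqrt\lambda+9\le\lambda-\tfrac32\le D\epsilon.$$

Since $(1-\epsilon)^{-3/2}<3$, Lemma 2 supplies a blocking law $\nu$ of order $2j-1\ge k$. Also $D\ge2j>k$. Apply Lemma 5 with $\nu'=\pi$. The three resulting trees have depth $D+2$ and $D+2$ receivers. $\square$

Theorems 1 and 3(a) identify $\Lambda_{k-1}$ as the critical load. Theorems 2 and 3(b) give the law for a fixed common rate $\epsilon\le1/2$. Let $\lambda\to\infty$ and allow at most $m$ receivers, where $m\ge\lambda/\epsilon$ and $\ln m=o(\lambda)$. Then the least order that ensures topological determinism is $(2+o(1))\lambda$.

We finally show that Theorem 1 needs a lower bound on $a$, however small the load.

**Proposition 3** (Widely spread rates). *For every $k$ and $\lambda$ there is $c>0$ such that $\mathcal M_k(a,b,\lambda)$ is not topologically determinate when $b$ is sufficiently small and $a\le cb^2$.*

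*Proof.* Take $D=\lfloor\lambda/b\rfloor$ and $s=3$, with the inner link above receivers $x$ and $y$. Start from the classical model in which this link has rate $a$ and all others have rate $\epsilon=b/2$. Let $N$ count the trunk failures, and put

$$\psi(i)=(-1)^i\binom{k+1}i\frac{\Pr(N=0)}{\Pr(N=i)}\quad(0\le i\le k+1),\qquad\psi(i)=0\quad(i>k+1).$$

This function stays bounded as $b\to0$. A finite difference of order $k+1$ annihilates polynomials of degree at most $k$. By symmetry, $\psi(N)$ is therefore orthogonal to every function of at most $k$ trunk links.

Multiply the link law by

$$1-a\epsilon^{-2}\psi(N)(Y_x-\epsilon)(Y_y-\epsilon).$$

For small $c$ this gives a positive law with unchanged $k$-link marginals. It multiplies $p(U)$ by $1-a$ if $x,y\in U$, and leaves $p(U)$ unchanged otherwise. Each of $x$ and $y$ now contributes its own factor $1-a$. This is the receiver distribution of the classical model on $T_\star$ in which links $x$ and $y$ pass with probability $(1-a)(1-\epsilon)$. Both models belong to the class for small $b$. $\square$

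## VIII. THE RELATIVE SIZES OF $\mathcal M_k$ AND AJIE

Bowden and Veitch compare classes by their dimension on a fixed tree. Use as coordinates the $2^n-1$ probabilities that a given nonempty set of links passes. Suppose that $a<b$ and that $a$ times the depth is less than $\lambda$. Near a classical model satisfying the rate and load bounds strictly, $\mathcal M_k$ constrains only the coordinates of sets of sizes $2,\dots,k$. Its codimension is therefore $\sum_{s=2}^k\binom ns$.

The largest determinate class in [1], AJIE, has codimension $2^m-2m$ on a binary tree [1, Eq. (23)]. Under the hypotheses of Theorem 1 with $k=2$, we obtain a determinate class whose codimension is only quadratic in $m$. The following trees are taken from [1, Table I].

| $(n,m)$ | $(9,5)$ | $(15,8)$ | $(29,16)$ |
|---|---|---|---|
| Codimension of AJIE | 22 | 240 | 65496 |
| Codimension of $\mathcal M_2$ | 36 | 105 | 406 |

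This comparison concerns dimension only. AJIE needs no bounds on rates or loads, whereas Section VII shows that $\mathcal M_k$ does.

## IX. CONCLUSION

We have asked how many links must be jointly independent for end-to-end loss to determine a multicast tree. For small rates of comparable size, the answer is a sharp threshold in the path load. Pairwise independence suffices below load $1$ and fails above it, triples do not raise this threshold, and quadruples raise it to $2$. The threshold is the load at which a link can hide its failures behind losses further upstream.

Three questions remain open. We have not decided the critical case $\lambda=\Lambda_{k-1}$. A factor $\ln^2(1/b)$ separates Theorem 1 from Proposition 3. Finally, we do not know whether the term $\ln m$ in Theorem 2 can be removed, which would extend the $2\lambda$ law to trees with exponentially many receivers.

## APPENDIX

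**Proof of Lemma 1.** For a set $S$ of links, put

$$\phi_S=\prod_{e\in S}\frac{\epsilon_e-Y_e}{1-\epsilon_e},\qquad o_S=\prod_{e\in S}\frac{\epsilon_e}{1-\epsilon_e}.$$

Under mutual independence the $\phi_S$ are orthogonal, $E\phi_S^2=o_S$, and $\pi_0o_S$ is the probability that exactly $S$ fails. When all links pass, $\phi_S=o_S$.

Let $c$ vanish on $[j,\infty)$ and set $F=\sum_Sc(|S|)\phi_S$. Both $F^2$ and $NF^2$ have degree at most $2j-1$, so their means may be computed under mutual independence. Writing $F(\mathbf 0)$ for the value of $F$ when all links pass,

$$\pi_0F(\mathbf 0)=Ec(N^*),\qquad\pi_0EF^2=E[c(N^*)^2].$$

Take $c(s)=\mathbf 1_{s<j}$. The inequality $\Pr(N=0)F(\mathbf 0)^2\le EF^2$ gives the upper bound.

Now take $c(s)=(j-s)_+$. Setting $Y_e=1$ turns $F$ into $\sum_{S\not\ni e,\,|S|<j}\phi_S$. With stars denoting the independent model,

$$\pi_0E[Y_eF^2]=\epsilon_e\Pr(Y_e^*=0,\ N^*<j)=E[(\epsilon_e-Y_e^*)c(N^*)].$$

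The second equality follows by conditioning on the other links. Sum over $e$ and use $c(s)^2=(j-s)c(s)$ to obtain

$$\pi_0E[(1-N)F^2]=(j-\mu)Ec(N^*).$$

Since $(1-N)F^2\le\mathbf 1_{N=0}F(\mathbf 0)^2$, the lower bound follows.

Finally, $\operatorname{Var}N^*\le\mu$. If $j-\mu\ge t\sqrt\mu$, this gives $E(j-N^*)_+\le(j-\mu)(1+1/t)$ and $\Pr(N^*<j)\ge1-1/t^2$. These imply the last claim for $t\ge2$. $\square$

**Proof of Lemma 2.** The hypothesis gives $D\epsilon\ge j$ and $D\ge2j$. By separation, it suffices to show that $Eq(N^*)\ge0$ for every polynomial $q$ of degree at most $2j-1$ that is nonnegative on $\{1,\dots,D\}$.

By Gale's description of the facets of a cyclic polytope [13, Theorem 0.7], each such $q$ is a nonnegative combination of polynomials

$$(x-1)\,r(x)r(x+1)\qquad\text{and}\qquad(D-x)\,r(x)r(x+1),$$

where $r$ has degree $j-1$ and integer roots. The product $r(x)r(x+1)$ is nonnegative at every integer, so only the first kind needs attention.

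Let $K\sim\mathrm{Bin}(D-1,\epsilon)$, write $r_i=r(K+i)$, and let $\|\cdot\|$ be the $L^2$ norm. Using $E[N^*g(N^*)]=D\epsilon\,Eg(K+1)$ and conditioning on the last link,

$$E[(N^*-1)r(N^*)r(N^*+1)]=(D-1)\epsilon\,E[r_1r_2]-(1-\epsilon)E[r_0r_1].\tag{4}$$

Put $\rho=\sqrt{(j-1)/(D\epsilon)}<1$. We claim that every polynomial $g$ of degree at most $j-1$ satisfies, with $g_i=g(K+i)$,

$$(1-\rho)(1-\epsilon)^2\|g_0\|^2\le E[g_0g_1]\le\frac{\|g_1\|^2}{(1-\rho)(1-\epsilon)}.\tag{5}$$

To prove this, write $N^*=K+Y$ and

$$g(N^*)=U+\frac{Y-\epsilon}{1-\epsilon}\,V,\qquad U=(1-\epsilon)g_0+\epsilon g_1,\qquad V=(1-\epsilon)(g_1-g_0).$$

The function $g(N^*)$ is symmetric in the $D$ independent links, and each term of its expansion in the $\phi_S$ involves at most $j-1$ of them. The terms involving the last link therefore carry at most a fraction $(j-1)/D=\rho^2\epsilon$ of its squared norm. With $o=\epsilon/(1-\epsilon)\le1$, this says

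$$o\|V\|^2\le\rho^2\epsilon\big(\|U\|^2+o\|V\|^2\big).$$

Since $o(1-\rho^2\epsilon)\ge\epsilon$, we get $\|V\|\le\rho\|U\|$. Now $g_0=U-oV$ and $g_1=U+V$, so

$$E[g_0g_1]\ge\big(1-(1-o)\rho-o\rho^2\big)\|U\|^2\ge(1-\rho)\|U\|^2,$$

$$\|g_0\|\le\frac{\|U\|}{1-\epsilon},\qquad\|g_1\|\ge(1-\rho)\|U\|.$$

Together with the Cauchy–Schwarz inequality, these prove (5).

Apply the lower bound in (5) to $g=r(\cdot+1)$ and the upper bound to $g=r$. As $D-1\ge D(1-\epsilon)$, the right side of (4) is at least

$$\frac{\|r_1\|^2}{1-\rho}\Big(D\epsilon(1-\rho)^2(1-\epsilon)^3-1\Big).$$

This is nonnegative, because $\sqrt{D\epsilon}\,(1-\rho)=\sqrt{D\epsilon}-\sqrt{j-1}\ge(1-\epsilon)^{-3/2}$. $\square$

## REFERENCES

[1] R. Bowden and D. Veitch, "Finding the right tree: Topology inference despite spatial dependencies," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[2] S. Ratnasamy and S. McCanne, "Inference of multicast routing trees and bottleneck bandwidths using end-to-end measurements," in *Proc. IEEE INFOCOM*, 1999, pp. 353–360.

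[3] N. Duffield, J. Horowitz, F. Lo Presti, and D. Towsley, "Multicast topology inference from measured end-to-end loss," *IEEE Trans. Inf. Theory*, vol. 48, no. 1, pp. 26–45, 2002.

[4] J. Ni and S. Tatikonda, "Network tomography based on additive metrics," arXiv:0809.0158, 2008.

[5] R. Cáceres, N. Duffield, J. Horowitz, and D. Towsley, "Multicast-based inference of network-internal loss characteristics," *IEEE Trans. Inf. Theory*, vol. 45, pp. 2462–2480, 1999.

[6] D. Ghita, K. Argyraki, and P. Thiran, "Network tomography on correlated links," in *Proc. ACM IMC*, 2010, pp. 225–238.

[7] R. Peled, A. Yadin, and A. Yehudayoff, "The maximal probability that $k$-wise independent bits are all 1," *Random Structures & Algorithms*, vol. 38, 2011.

[8] D. Berend, P. A. Ernst, A. Kontorovich, and R. Kumar, "Exact expressions for the maximal probability that all $k$-wise independent bits are 1," arXiv:2407.18688, 2024.

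[9] I. Benjamini, O. Gurel-Gurevich, and R. Peled, "On $K$-wise independent distributions and Boolean functions," arXiv:1201.3261, 2012.

[10] R. Lyons, "Random walks and percolation on trees," *Ann. Probab.*, vol. 18, pp. 931–958, 1990.

[11] P. Mathieu and C. Temmel, "K-independent percolation on trees," arXiv:1103.1291, 2011.

[12] P. L. Erdős, M. A. Steel, L. A. Székely, and T. J. Warnow, "A few logs suffice to build (almost) all trees (I)," *Random Structures & Algorithms*, vol. 14, pp. 153–184, 1999.

[13] G. M. Ziegler, *Lectures on Polytopes*. Springer, 1995.
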